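# Sequential δ-optimal consumption and investment for volatility markets with an arbitrary stationary law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consumption and investment with utility $x^\gamma$, $0<\gamma<1$, over a fixed horizon in a Black–Scholes market with stochastic volatility. The volatility is driven by an observed factor that has finitely many states, moves at integer times and is independent of the price noise. The factor has an arbitrary unknown stationary law, and the appreciation rate is unknown in a bounded interval. The investor watches the market up to a stopping time $\tau\le T_0$. She is compared with an investor who has the same data and knows the model. If the squared risk premium can vary, the minimax loss is asymptotic to $x^\gamma V_*/\log^*T_0$, where $x$ is the capital, $\log^*$ is the iterated logarithm and $V_*>0$ is a max–min value of perfect foresight. If the starting date is fixed in advance, the minimax loss does not tend to zero. The order $1/\log^*T_0$ persists for hidden bounded stationary coefficients, independent of the price noise, when observation and trading take place at integer dates. For predicting a stationary binary sequence at a stopping time $\tau\le T_0$, the minimax squared error is asymptotic to $1/(4\log^*T_0)$.

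**Key words.** Sequential analysis, truncated procedure, stochastic volatility, optimal consumption and investment, stationary process, universal prediction, minimax risk.

**AMS subject classifications.** 62L12, 62M20, 60G10, 91G10, 93E20.

## 1. Introduction

To solve Merton's problem [15] under stochastic volatility, one must first learn how the volatility moves. Berdjane and Pergamenshchikov [3] proposed to do this with a guarantee. Their volatility is a function of an Ornstein–Uhlenbeck factor whose drift lies in a known interval. They observe the market on $[0,T_0]$ and apply a truncated sequential estimator. The resulting strategy is $\delta$-optimal: its expected loss is at most an explicit number $\delta$, whatever the true parameters.

That guarantee relies on the parametric form of the factor. We ask whether stationarity alone gives a guarantee, and how long one must then observe the market.

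For general stationary processes, the known results are asymptotic. Cover [6] asked whether the conditional law of the next symbol can be learned from one path. Ornstein's scheme [18] does this in probability, while Bailey [2] and Ryabko [20] showed that almost sure convergence at all dates is impossible. Algoet [1] and Györfi, Lugosi and Udina [11] obtained the optimal growth rate of wealth in stationary ergodic markets. Shields [21] proved that no universal rate exists in the closely related coding problem. Finite-time bounds such as [7, 4] compare the investor with a restricted family of portfolios.

The closest work is that of Morvai [16] and Morvai and Weiss [17]. They estimate conditional probabilities consistently along stopping times. Morvai's stopping times are recurrence times. They are unbounded, and they grow like a tower of exponentials when the entropy is positive. His theorem gives convergence for each process separately, with no accuracy that is uniform in the law.

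We show that a uniform guarantee exists and find its exact asymptotic cost. Let the factor be observed, have finitely many states, move at integer times and be independent of the price noise. Assume that the squared risk premium can vary. Theorem 7.2 then gives the following, over all stationary laws and all appreciation rates in a bounded interval.

* With a stopping time $\tau\le T_0$, the minimax loss is $(x^\gamma V_*+o(1))/\log^*T_0$. A nonrandomized procedure attains it.
* With a fixed starting date $T_0$, the minimax loss is at least $x^\gamma V_*-o(1)$.
* Unbounded stopping times do not avoid waiting times of tower size.

Thus sequential stopping is necessary here. The smallest truncation level that gives $\delta$-optimality is a tower of exponentials of height asymptotic to $x^\gamma V_*/\delta$. This is far too long for practical use, so any practical guarantee needs an assumption beyond stationarity.

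Some limit on the resolution of the data is also needed. No guarantee exists for an exactly observed factor with a continuum of states (Proposition 7.4). Sampling the prices provides such a limit. Theorem 8.1 gives the order $1/\log^*T_0$ for hidden bounded stationary coefficients independent of the price noise, when prices are seen and traded at integer dates. This class contains the stationary version of the dynamics in [3]. We do not identify the constant in that case.

The upper bound rests on a simple fact. With exponentially more data, an uninformed investor catches up with an informed one. The value of a longer past is monotone and bounded, so it cannot increase much on many scales. Choosing a random scale and telescoping is the device of selective prediction [8, 19], and of the energy increment argument [22]. To obtain the sharp constant we combine it with an auxiliary stopping game. To remove the randomization we use Krieger's markers [12]. The lower bound uses random periodic words, in the spirit of random coding.

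Section 2 describes the market, and Section 3 solves the problem with known parameters. Section 4 defines a general decision problem and the constant $V$. The procedure is built in Section 5, and the lower bound is proved in Section 6. Section 7 contains the main theorem. Section 8 treats unobserved volatility, and Section 9 gives two examples. Auxiliary results are in the appendix.

## 2. Market model

Let $\mathcal Y$ be a finite set and let $\mathcal P$ be the set of all stationary laws on $\mathcal Y^{\mathbb Z}$. We write $y_{a:b}=(y_a,\dots,y_b)$ and $(\Theta y)_n=y_{n+1}$. The factor $Y$ has a law $P\in\mathcal P$, and only $Y_0,Y_1,\dots$ are observed. The bond has interest rate $r\ge0$, and the stock follows

$$dS_t=S_t\big(\mu\,dt+\sigma(Y_{\lfloor t\rfloor})\,dW_t\big),\qquad S_0=1. \tag{2.1}$$

The Wiener process $W$ is independent of $Y$. The rate $r$ and the function $\sigma:\mathcal Y\to(0,\infty)$ are known. The law $P$ and the rate $\mu\in[\mu_1,\mu_2]$ are unknown; we allow $\mu_1=\mu_2$. We assume that

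$$\sigma\text{ is not constant}\qquad\text{and}\qquad[\mu_1,\mu_2]\ne\{r\}. \tag{2.2}$$

Let $\mathcal F_t$ be generated by $Y_{0:\lfloor t\rfloor}$, the prices up to time $t$, and an independent uniform variable that permits randomization.

Fix an integer $H\ge1$, a capital $x>0$ and $\gamma\in(0,1)$. A *strategy* started at an integer time $\tau$ consists of progressively measurable processes $\Pi$ and $C\ge0$ on $[\tau,\tau+H+1]$. They are the amount held in the stock and the consumption rate. We require that $\int(\Pi_t^2+C_t)\,dt<\infty$ and that the wealth

$$dX_t=(rX_t-C_t)\,dt+\Pi_t\,(dS_t/S_t-r\,dt),\qquad X_\tau=x,$$

stays nonnegative. The utility of the strategy is

$$\mathcal U=\int_\tau^{\tau+H+1}C_t^\gamma\,dt+X_{\tau+H+1}^\gamma .$$

A *procedure* is a stopping time $\tau\in\{0,1,\dots,\infty\}$ together with a strategy started at $\tau$. Both are functionals of the observations and do not depend on $(\mu,P)$. Put $\widehat J_\tau=\mathbf E(\mathcal U\mid\mathcal F_\tau)$. Let $J^*_\tau$ be the essential supremum of this quantity over all strategies when $(\mu,P)$ is known. As in [3], the loss is

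$$\mathbf E\big[(J^*_\tau-\widehat J_\tau)\mathbf 1_{\{\tau<\infty\}}\big].$$

An almost surely finite procedure is *$\delta$-optimal* if its loss is at most $\delta$ for all $(\mu,P)$. We denote by $\mathcal R(T_0)$ the minimax loss over procedures with $\tau\le T_0$, and by $\mathcal R^{\rm fix}(T_0)$ the minimax loss over procedures with $\tau=T_0$.

Finally, $\log^*T$ is the least number of applications of the natural logarithm that brings $T$ to a value at most $1$. The letter $C$ without a time index denotes constants that may change from line to line.

## 3. Known parameters

Put $q_*=1/(1-\gamma)$ and

$$\theta(y)=\frac{\mu-r}{\sigma(y)},\quad Q(y)=\gamma\Big(r+\frac{q_*\theta^2(y)}2\Big),\quad A(y)=e^{q_*Q(y)},\quad B(y)=\int_0^1e^{q_*Q(y)s}\,ds .$$

A *plan* $b$ is a family of nonnegative numbers $b_0,\ b_1(y_1),\dots,b_{H-1}(y_{1:H-1})$ whose sum is at most $1$ along every path. We set $b_H=1-\sum_{i<H}b_i$. The plans form a polytope. Define

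$$u_\mu(b;y_{0:H})=\sum_{i=0}^H\kappa_i\,b_i^\gamma, \tag{3.1}$$

where

$$\kappa_i^{q_*}=B(y_i)\prod_{l<i}A(y_l)\quad(i<H),\qquad \kappa_H^{q_*}=\big(A(y_H)+B(y_H)\big)\prod_{l<H}A(y_l).$$

The function $u_\mu$ is continuous and concave in $b$, and $|u_\mu-u_{\mu'}|\le C|\mu-\mu'|$ on $[\mu_1,\mu_2]$.

Conditioning on the factor path below means freezing that path and integrating over the other variables. The result does not depend on $P$.

**Proposition 3.1.** *(a) Fix $\mu$, an integer $t$, a word $\mathbf y=y_{0:t}$, an event $E\in\mathcal F_t$ and a strategy started at $t$. There is a plan $b$ such that, for all $z\in\mathcal Y^H$,*

$$\mathbf E(\mathbf 1_E\,\mathcal U\mid Y_{0:t+H}=\mathbf yz)\le x^\gamma\,\mathbf P(E\mid Y_{0:t}=\mathbf y)\;u_\mu(b;y_t,z).$$

*(b) For every plan $b$ and every $\mu'\in[\mu_1,\mu_2]$ there is a strategy started at $t$, not depending on $\mu$, such that*

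$$\big|\mathbf E(\mathcal U\mid\mathcal F_t,Y)-x^\gamma u_{\mu'}(b;Y_{t:t+H})\big|\le Cx^\gamma|\mu-\mu'|.$$

*Proof.* (a) Freeze the factor path, condition on $E$, and count time from $t$. Let $X^*$ be the value of one unit invested without consumption, with the fraction $q_*\theta/\sigma$ in the stock. A direct computation gives

$$(X_s^*)^\gamma=e^{\int_0^sQ}\,\mathcal E_s,\qquad \mathcal E=\mathcal E\Big(\gamma q_*\int\theta\,dW\Big),$$

where $\mathcal E(\cdot)$ is the stochastic exponential. Let $\widetilde{\mathbf P}$ have density $\mathcal E_{H+1}$; this is the myopic probability of [10]. By Itô's formula, $X/X^*+\int C_s/X_s^*\,ds$ is a nonnegative local martingale under $\widetilde{\mathbf P}$. Hence

$$k_s=\widetilde{\mathbf E}\frac{C_s}{xX^*_s}\qquad\text{and}\qquad k=\widetilde{\mathbf E}\frac{X_{H+1}}{xX^*_{H+1}}$$

satisfy $\int_0^{H+1}k_s\,ds+k\le1$. By Jensen's inequality, the expected utility is at most

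$$x^\gamma\Big(\int_0^{H+1}e^{\int_0^sQ}\,k_s^\gamma\,ds+e^{\int_0^{H+1}Q}\,k^\gamma\Big). \tag{3.2}$$

For $s<i+1$ the number $k_s$ depends on $z$ only through $z_{1:i}$. So $b_i=\int_i^{i+1}k_s\,ds$, $i<H$, defines a plan. Apply Hölder's inequality in each period, treating the terminal term together with the last period. This bounds (3.2) by $x^\gamma u_\mu(b;y_t,z)$.

(b) Construct $X^*$ with $\mu'$ in place of $\mu$. Choose $k_s$ and $k$ that give equality in these Hölder inequalities for $\mu'$ and the plan $b$. They are nonanticipating. Take $C_s=xk_sX^*_s$ and $X_s=xX_s^*(1-\int_0^sk_v\,dv)$. The expected utility is (3.2) with $Q$ replaced by $\gamma(r+q_*\theta\theta'-q_*\theta'^2/2)$, where $\theta'=(\mu'-r)/\sigma$. This differs from the function $Q$ for $\mu'$ by at most $C|\mu-\mu'|$. ∎

Since $W$ is independent of $Y$, it follows that

$$J^*_\tau=x^\gamma\max_b\sum_{z}q_\tau(z)\,u_\mu(b;Y_\tau,z),\qquad q_t(z)=P(Y_{t+1:t+H}=z\mid Y_{0:t}). \tag{3.3}$$

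## 4. Useful definitions

It is convenient to treat a general decision problem. Let $\mathcal A$ be a compact convex subset of a Euclidean space. Let $u:\mathcal A\times\mathcal Y^{H+1}\to[0,\bar u]$ be continuous and concave in the action $a\in\mathcal A$. For $y\in\mathcal Y$, $z\in\mathcal Y^H$ and a law $q$ on $\mathcal Y^H$, put

$$F(y,z)=\max_au(a;y,z),\qquad \phi(y,q)=\max_a\sum_zq(z)\,u(a;y,z),$$

$$g(y,q)=\sum_zq(z)F(y,z)-\phi(y,q).$$

Thus $g\ge0$ is the value of knowing the future. It is continuous and concave in $q$. Our constant is

$$V=\sup_{P\in\mathcal P}\ \inf\Big\{g\big(y_t,\ P(Y_{t+1:t+H}\in\cdot\mid Y_{0:t}=y_{0:t})\big):\ t\ge0,\ P(Y_{0:t}=y_{0:t})>0\Big\}. \tag{4.1}$$

It is the largest value of foresight that a stationary law can maintain after every history.

A *rule* is a possibly randomized stopping time $\tau$ of $(Y_n)_{n\ge0}$, together with an action $\widehat a$ chosen at time $\tau$. Its risk is

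$$\mathbf r(P)=\mathbf E\big[\big(\phi(Y_\tau,q_\tau)-u(\widehat a;Y_{\tau:\tau+H})\big)\mathbf 1_{\{\tau<\infty\}}\big].$$

Each event $\{\tau=t\}$ contributes a nonnegative amount to the risk.

For a nonrandomized rule $(\rho,a)$ with $\rho\le N$, the shortfall against perfect foresight is

$$\ell(y)=F(y_{\rho:\rho+H})-u(a;y_{\rho:\rho+H})\in[0,\bar u].$$

It is a function of $y_{0:N+H}$. Taking the minimum over these rules, we define

$$v_N=\max_{P\in\mathcal P}\ \min_{(\rho,a)}\mathbf E_P\,\ell(Y). \tag{4.2}$$

The sequence $v_N$ is nonincreasing, and $\lim_Nv_N\le V$ by Lemma A.3.

The lower bound uses a nondegeneracy condition.

**(N)** There are laws $\nu,\nu'$ on $\mathcal Y$, both with full support, such that for each $y$ no action attains both $\phi(y,\nu^{\otimes H})$ and $\phi(y,\nu'^{\otimes H})$.

Condition (N) implies $V>0$. Indeed, if $g(y,\nu^{\otimes H})=0$, then one action is optimal for every $z$, which contradicts (N). So the i.i.d. law with marginal $\nu$ gives a positive value in (4.1).

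## 5. Sequential procedure

**Proposition 5.1.** *For all $N$ and $\varepsilon>0$ there is $T_*$, depending only on $N,\varepsilon,\bar u,H,|\mathcal Y|$, with the following property. For $T_0\ge T_*$ there is a nonrandomized rule such that $(\log^*T_0)^4\le\tau\le T_0$ and*

$$\sup_{P\in\mathcal P}\mathbf r(P)\le\frac{v_N+\varepsilon}{\log^*T_0}.$$

The rule stops on one of $L$ widely separated time scales. The position of the time origin relative to a pattern in the data selects the scale. By stationarity, that position behaves like a uniform random variable.

### 5.1. Construction

**Short rules.** Lemma A.3 gives integers $K,N'$ and nonrandomized rules $(\rho_i,a_i)$, $1\le i\le K$, with $\rho_i\le N$. Their shortfalls satisfy

$$\sum_{i=1}^K\ \sum_{o=0}^{N'-1}\ell_i(\Theta^oy)\le KN'(v_N+\varepsilon)\qquad\text{for every sequence }y. \tag{5.1}$$

For a large integer $L$, put

$$D=LKN',\qquad M=LD,\qquad k=L^3M,\qquad d=k+M|\mathcal Y|^k+2M .$$

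**Markers and seeds.** Call a time $t$ *periodic* if the word $Y_{t-k+1:t}$ has a period at most $M$. Lemma A.4 gives a set of times, called markers, which commutes with the shift and has three properties:

* distinct markers are more than $M$ apart;
* each nonperiodic time is within distance $M$ of a marker;
* whether $t$ is a marker depends only on the symbols within distance $d-2M$ of $t$.

The *cell* $I(\mathfrak m)$ of a marker $\mathfrak m$ consists of the times within distance $M$ of $\mathfrak m$ whose nearest marker is $\mathfrak m$. Ties go to the earlier marker. The cells are disjoint intervals with $M\le|I(\mathfrak m)|\le2M+1$. The cell $I(\mathfrak m)$ is determined by $Y_{\mathfrak m-d:\mathfrak m+d}$.

The *seed* of a time $t\in I(\mathfrak m)$ is $t-\mathfrak m$ modulo $D$. We identify the $D$ seeds with the triples $(j,i,o)$, where $1\le j\le L$, $1\le i\le K$ and $0\le o<N'$. An interval $I$ with at most $2M+1$ points meets at most four cells. Therefore

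$$\text{each seed occurs at most }|I|/D+4\text{ times in }I. \tag{5.2}$$

**Learning.** Put

$$\Phi_n=\phi\big(Y_0,\ P(Y_{1:H}\in\cdot\mid Y_{-n:0})\big).$$

Since $\phi$ is convex in $q$, this is a submartingale in $n$. For all large $n$, Lemma A.2 gives an action $\widehat a_n$ that is a function of $Y_{-\lceil e^{n^2}\rceil:0}$ and does not depend on $P$. For every function $w\ge0$ of $Y_{-n:0}$ it satisfies

$$\mathbf E\big[w\,\big(\Phi_n-u(\widehat a_n;Y_{0:H})\big)\big]\le\|w\|_\infty/n. \tag{5.3}$$

Define the scales by

$$t_0=n_0=2d+N'+N,\qquad t_j=\lceil e^{n_{j-1}^2}\rceil,\qquad n_j=t_j+n_0\qquad(1\le j\le L).$$

**The rule.**

1. If $t_0$ is periodic, stop at $t_0$. Otherwise read its seed $(j,i,o)$, which is known by time $t_0+d\le t_1$.
2. If $t_j$ is periodic, stop at $t_j$. Otherwise let $\mathfrak m$ be the marker whose cell contains $t_j$.
3. Start the stopping rule $\rho_i$ at time $\mathfrak m+d+o$, and let $\tau$ be the time at which it stops. Use the action $\widehat a_{n_{j-1}}$, computed from the symbols up to $\tau$.

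At a periodic stop, use an action that is optimal for the periodic continuation of the last $k$ symbols.

The marker in step 2 is known by time $t_j+d-M\le\mathfrak m+d$. So $\tau$ is a stopping time. In step 3 we have $t_j\le\tau\le n_j$, so the rule uses no symbol with a negative index.

### 5.2. Proof of Proposition 5.1

The constants in this proof depend only on $N,\varepsilon,\bar u,H,|\mathcal Y|$.

*Periodic stops.* These occur at one of the $L+1$ deterministic times $t_j$. The shortfall is zero if the periodic continuation is correct for $H$ steps. By Lemma A.4(b), these stops contribute at most

$$\frac{(L+1)\,\bar uH}{k-2M}=O(L^{-4}) \tag{5.4}$$

to the risk.

*Other stops.* We shift the stopping time to $0$. Let $E_{j,t}$ be the event that the rule, started at time $-t$, selects scale $j$ and stops in step 3 at time $0$. This event depends only on $Y_{-t:0}$. Put $U_j=u(\widehat a_{n_{j-1}};Y_{0:H})$. By stationarity, the contribution of these stops is

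$$\Sigma=\sum_{j=1}^L\ \sum_{t=t_j}^{n_j}\mathbf E\big[\mathbf 1_{E_{j,t}}(\Phi_t-U_j)\big].$$

The action $\widehat a_{n_{j-1}}$ is a function of $Y_{-n_j:0}$, so

$$\Lambda_j=\Phi_{n_j}-\mathbf E(U_j\mid Y_{-n_j:0})\ge0 .$$

The submartingale property gives

$$\Sigma\le\sum_{j=1}^L\mathbf E\Big[\Lambda_j\sum_t\mathbf 1_{E_{j,t}}\Big]. \tag{5.5}$$

We now bound the inner sum by a weight that does not depend on $j$. For $0\le s\le N$, put $\mathfrak m=-d-o-s$ and

$$w_{i,o,s}=\Big(\frac{|I(\mathfrak m)|}D+4\Big)\,\mathbf 1\{\mathfrak m\text{ is a marker},\ \rho_i(\Theta^{-s}Y)=s\},\qquad w=\sum_{i,o,s}w_{i,o,s}.$$

Suppose that $E_{j,t}$ occurs with seed $(j,i,o)$, and that $\rho_i$ runs for $s$ steps. Then $-t+t_j\in I(\mathfrak m)$. So the time $-t+t_0$ lies in a fixed translate of $I(\mathfrak m)$ and has seed $(j,i,o)$. By (5.2), at most $w_{i,o,s}$ values of $t$ have these properties. Hence

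$$\sum_t\mathbf 1_{E_{j,t}}\le w\qquad\text{for every }j .$$

Each $w_{i,o,s}$ is a function of $Y_{-n_0:0}$, and $\|w\|_\infty=O(L)$. Also $n_0\ge k\ge L^5$. From (5.5) and (5.3) we obtain

$$\begin{aligned}\Sigma&\le\sum_{j=1}^L\mathbf E\big[w(\Phi_{n_j}-U_j)\big]\le\sum_{j=1}^L\Big(\mathbf E\big[w(\Phi_{n_j}-\Phi_{n_{j-1}})\big]+\frac{\|w\|_\infty}{n_{j-1}}\Big)\\&\le\mathbf E\big[w\,(F(Y_{0:H})-\Phi_{n_0})\big]+O(L^{-3}).\end{aligned} \tag{5.6}$$

On $\{w_{i,o,s}>0\}$, the action of the $i$th short rule is a function of $Y_{-s:0}$. Its conditional expected payoff given $Y_{-n_0:0}$ is therefore at most $\Phi_{n_0}$. We use this in each term of $w$, shift the marker to time $0$, and sum over $s$. This gives

$$\mathbf E\big[w(F-\Phi_{n_0})\big]\le\mathbf E\Big[\mathbf 1_{\{0\text{ is a marker}\}}\Big(\frac{|I(0)|}D+4\Big)\sum_{i,o}\ell_i(\Theta^{d+o}Y)\Big].$$

By stationarity, $\mathbf E[\mathbf 1_{\{0\text{ is a marker}\}}|I(0)|]$ is the probability that $0$ lies in some cell, so it is at most $1$. The probability that $0$ is a marker is at most $1/M$. The pathwise bound (5.1) now yields

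$$\mathbf E\big[w(F-\Phi_{n_0})\big]\le KN'(v_N+\varepsilon)\Big(\frac1D+\frac4M\Big)=\frac{v_N+\varepsilon}L\Big(1+\frac4L\Big).$$

Together with (5.4) and (5.6), this proves that

$$\sup_P\mathbf r(P)\le\frac{v_N+\varepsilon}L+O(L^{-2}).$$

*Choice of $L$.* We have $n_0\le\exp(CL^5)$ and $n_j\le\exp(n_{j-1}^3)$. Lemma A.5 gives $\log^*n_L\le L+\log^*L+C$. We may assume $\varepsilon<1$ and take $L=\lfloor(1-\varepsilon)\log^*T_0\rfloor$. For large $T_0$ we then have

$$(\log^*T_0)^4\le L^5\le\tau\le n_L\le T_0 .$$

Since $v_N\le\bar u$ and $\varepsilon$ is arbitrary, the proposition follows. ∎

## 6. Lower bound

**Proposition 6.1.** *Assume (N) and let $0<v<V$. There are a law $P\in\mathcal P$ and an integer $n_*$ with the following properties. For every rule, with $\delta=\sup_{P'\in\mathcal P}\mathbf r(P')$,*

$$v\,\mathbf P\big(n\le\tau\le\lceil e^{\sqrt n}\rceil\big)\le\delta+1/n\qquad(n\ge n_*). \tag{6.1}$$

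*Moreover, for each $\varepsilon>0$ there is a constant $C$, not depending on the rule, such that*

$$v\,\mathbf P(\tau\le T)\le\delta\,(\log^*T+C)+\varepsilon\qquad(T\ge1). \tag{6.2}$$

*Both probabilities are computed under $P$.*

*Proof.* Choose $P$ such that $g(Y_t,q_t)\ge v$ almost surely for all $t$. An action that is optimal for the most likely future shows that $g(y,q)\le\bar u(1-\max_zq(z))$. Put $\kappa=1-v/\bar u<1$. It follows that, after any history, any prescribed continuation of length $n$ has conditional probability at most $\kappa^{\lfloor n/H\rfloor}$.

*Step 1: a random periodic law.* Put $n'=\lceil e^{\sqrt n}\rceil$ and $m=(n')^2$. Draw a word $\xi=\xi_{0:m-1}$ from $P$. Let $P_\xi$ be the law of the sequence

$$Y_t=\xi_{(\omega+t)\bmod m},$$

where the phase $\omega$ is uniform on $\{0,\dots,m-1\}$. Each $P_\xi$ is stationary. After averaging over $\xi$, the law of $Y_{0:n'+H}$ is within total variation distance $(n'+H)/m$ of its law under $P$.

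*Step 2: the informed investor finds the phase.* Knowing $\xi$, she can estimate $\omega$ by the first $p<m-n$ with $\xi_{p:p+n}=Y_{0:n}$. For $p'<p$, the equality $\xi_{p:p+n}=\xi_{p':p'+n}$ prescribes $\xi_{p+1:p+n}$ as a function of $\xi_{0:p}$. This holds even if the two windows overlap. Her error probability, averaged over $\xi$, is therefore at most

$$n/m+m\,\kappa^{\lfloor n/H\rfloor}.$$

When her estimate is correct, she knows the whole future from time $n$ on.

*Step 3: one scale.* Let

$$\Delta=\big(F(Y_{\tau:\tau+H})-u(\widehat a;Y_{\tau:\tau+H})\big)\mathbf 1_{\{n\le\tau\le n'\}}\in[0,\bar u].$$

Under $P_\xi$, the optimal action is at least as good as the action that is optimal for the decoded future. Stops outside $[n,n']$ contribute a nonnegative amount to the risk. Hence

$$\delta\ge\mathbf r(P_\xi)\ge\mathbf E_{P_\xi}\Delta-\bar u\,\mathbf P_{P_\xi}(\text{the estimated phase is wrong}).$$

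Averaging over $\xi$ gives

$$\delta\ge\mathbf E_P\Delta-2\bar u\,\frac{n'+H}m-\bar u\,m\,\kappa^{\lfloor n/H\rfloor}.$$

By the choice of $P$, we have $\mathbf E_P\Delta\ge v\,\mathbf P(n\le\tau\le n')$. The two error terms add up to at most $1/n$ for large $n$. This proves (6.1).

*Step 4: all scales.* Take an integer $m_0\ge\max(n_*,36,2/\varepsilon)$ and put $m_{j+1}=\lceil e^{\sqrt{m_j}}\rceil$. By Lemma A.5, the intervals $[m_j,m_{j+1}]$ with $j<\log^*T$ cover $[m_0,T]$. Also $\sum_j1/m_j\le2/m_0\le\varepsilon$. Summing (6.1), we get

$$v\,\mathbf P(m_0\le\tau\le T)\le\delta\log^*T+\varepsilon .$$

It remains to treat early stops. By (N) and compactness, there is $e_0>0$ such that the conditional risks of any action under the two i.i.d. laws add up to at least $e_0$. Let $p_0>0$ be the least mass of a point under $\nu$ and $\nu'$. Adding the two risks gives

$$2\delta\ge e_0\,p_0^{m_0}\sum_{t<m_0}\ \sum_{\mathbf y\in\mathcal Y^{t+1}}\mathbf P(\tau=t\mid Y_{0:t}=\mathbf y)\ge e_0\,p_0^{m_0}\,\mathbf P(\tau<m_0).$$

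This proves (6.2). ∎

## 7. Unknown parameters

### 7.1. The general decision problem

**Theorem 7.1.** *Consider the decision problem of Section 4 and assume (N). As $T_0\to\infty$,*

$$\inf_{\tau\le T_0,\ \widehat a}\ \sup_{P\in\mathcal P}\mathbf r(P)=\frac{V+o(1)}{\log^*T_0}.$$

*This holds both for randomized and for nonrandomized rules. For rules with $\tau=T_0$, the minimax risk is at least $V-o(1)$.*

*Proof.* The upper bound follows from Proposition 5.1 and $\lim_Nv_N\le V$. For the lower bound, take $T=T_0$ in (6.2), which gives $\delta\ge(v-\varepsilon)/(\log^*T_0+C)$. For the last assertion, take $n=T_0$ in (6.1). In both cases let $v\uparrow V$, and in the first let $\varepsilon\downarrow0$. ∎

### 7.2. Unknown law and unknown appreciation rate

Let $V(\mu)$ and $v_N(\mu)$ be the quantities (4.1) and (4.2) for the payoff (3.1). They are Lipschitz in $\mu$, uniformly in $N$. Put

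$$V_*=\max_{\mu_1\le\mu\le\mu_2}V(\mu).$$

**Theorem 7.2.** *In the market of Section 2, under (2.2), we have $V_*>0$ and the following statements hold.*

*(i) As $T_0\to\infty$,*

$$\mathcal R(T_0)=\frac{x^\gamma V_*+o(1)}{\log^*T_0}.$$

*Procedures that use no external randomization attain this value.*

*(ii) $\liminf_{T_0\to\infty}\mathcal R^{\rm fix}(T_0)\ge x^\gamma V_*$.*

*(iii) For each $v\in(0,V_*)$ there is a pair $(\mu,P)$ with the following property. If $\tau_\delta$ are the stopping times of any $\delta$-optimal procedures, bounded or not, then under $(\mu,P)$*

$$\limsup_{\delta\to0}\mathbf P(\delta\log^*\tau_\delta\le s)\le\frac{s}{x^\gamma v}\qquad(s>0).$$

*Proof.* We first check (N) for $\mu\ne r$. By homogeneity,

$$\phi(y,q)=\max_{0\le b_0\le1}\Big(B(y)^{1-\gamma}b_0^\gamma+e^{Q(y)}(1-b_0)^\gamma\,\psi(q)\Big). \tag{7.1}$$

Here $\psi(q)>0$ is the optimal expected payoff of the last $H$ periods with a unit budget. Every optimal plan therefore has

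$$b_0=\frac{B(y)}{B(y)+A(y)\,\psi(q)^{q_*}} .$$

The function $\psi$ is continuous. It takes different values at two constant futures with different values of $Q$, and such futures exist by (2.2). Full-support laws close to these two point masses satisfy (N). Thus $V(\mu)>0$ for $\mu\ne r$, while $V(r)=0$. In particular, $V_*>0$ and it is attained at some $\mu\ne r$.

*Lower bounds.* Fix that value of $\mu$ and a procedure. The probabilities $\mathbf P(\tau=t\mid Y_{0:t}=\mathbf y)$ define a randomized stopping time of $Y$. Proposition 3.1(a), with $E=\{\tau=t\}$, attaches a plan to each word $\mathbf y$. By (3.3), the risk of this rule is at most $x^{-\gamma}$ times the loss of the procedure, for every $P$. Proposition 6.1 now gives the lower bound in (i), and also (ii) and (iii).

*Upper bound.* Put $\lambda=\log^*T_0$. We estimate $\mu$ by the classical sequential method [14, Chapter 17], which [3] applies to the drift of the factor. With $\sigma_t=\sigma(Y_{\lfloor t\rfloor})$, set

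$$\widehat\mu=\frac1{\lambda^3}\int_0^\eta\frac{dS_t}{\sigma_t^2S_t},\qquad \eta=\inf\Big\{t:\int_0^t\sigma_s^{-2}\,ds=\lambda^3\Big\}.$$

Given $Y$, the variable $\widehat\mu$ has the law $\mathcal N(\mu,\lambda^{-3})$. It is therefore independent of the whole process $Y$. Moreover, $\eta\le\lambda^3\max\sigma^2\le\lambda^4$ for large $T_0$. Let $\mu'$ be the point nearest to $\widehat\mu$ in a finite grid of $[\mu_1,\mu_2]$ with mesh at most $\lambda^{-2}$. Then $\mathbf E|\mu'-\mu|\le C\lambda^{-3/2}$.

The functions $v_N(\cdot)$ are continuous and decrease to a limit that is at most $V_*$. By compactness, for each $\varepsilon>0$ there is $N$ with $\max_\mu v_N(\mu)\le V_*+\varepsilon$.

Run the rule of Proposition 5.1 for the payoff $u_{\mu'}$. It does not stop before time $\lambda^4$, when $\mu'$ is already known. Implement its plan by Proposition 3.1(b). Given $\mu'$, the factor still has the law $P$. By (3.3) and the Lipschitz dependence on $\mu$, the loss is at most

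$$x^\gamma\Big(\frac{V_*+2\varepsilon}\lambda+C\lambda^{-3/2}\Big),$$

uniformly in $(\mu,P)$. This proves (i). ∎

**Remark 7.3.** The value $\mathcal R(T_0)$ does not change if $\mathcal P$ is restricted to Markov chains of unknown finite order with positive transition probabilities. Indeed, the loss of a truncated procedure is continuous in the law of $Y_{0:T_0+H}$. If we mix $P$ with a small multiple of the uniform i.i.d. law, this marginal becomes that of such a chain of order $T_0+H$. So assuming ergodicity or mixing, with no quantitative bound, does not help.

### 7.3. A continuum of states

**Proposition 7.4.** *In the market (2.1), let $\mathcal Y=[0,1]$, let $\sigma$ be continuous, positive and not constant, and let $\mu\ne r$ be known. There is $e_1>0$ such that no procedure is $\delta$-optimal over all stationary laws with $\delta<x^\gamma e_1$.*

*Proof.* The proof of Proposition 3.1(a) does not use the finiteness of $\mathcal Y$. Write $\psi(z)$ for $\psi$ at the point mass at $z$. The shortfall of a plan against foresight is at least

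$$e(y,b_0,z)=F(y,z)-B(y)^{1-\gamma}b_0^\gamma-e^{Q(y)}(1-b_0)^\gamma\psi(z).$$

This function is continuous and nonnegative. Since $\psi$ is not constant, $e(y,b_0,\cdot)$ is never identically zero. Hence

$$e_1=\min_{y,b_0}\int_{[0,1]^H}e(y,b_0,z)\,dz>0 .$$

Let $P$ be the i.i.d. uniform law, and form $P_\xi$ as in Section 6 with an arbitrary period $m$. The letters of $\xi$ are distinct almost surely, so $Y_0$ reveals the phase to the informed investor. As in Step 3 there, a $\delta$-optimal procedure satisfies

$$x^{-\gamma}\delta\ge e_1\,\mathbf P(\tau\le n)-C(n+H)/m .$$

Let $m\to\infty$ and then $n\to\infty$. ∎

## 8. Unobserved volatility

Now let

$$dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t).$$

Here $(\mu_t,\sigma_t)$ is any measurable process with values in $[\mu_1,\mu_2]\times[\sigma_1,\sigma_2]$ that is independent of $W$ and stationary under integer shifts. We assume that $\mu_2>r$ and $0<\sigma_1<\sigma_2$.

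Both investors see only the returns $Z_n=\log(S_n/S_{n-1})$, $n\ge1$, and may randomize. They start with capital $1$ at an integer time $\tau$. At each date $\tau+i$, $0\le i<H$, they consume a fraction $c_i\in[0,1]$ of their wealth. They put a fraction $\varphi_i\in[0,1]$ of the rest in the stock and hold it for one period. At date $\tau+H$ they consume what remains. The utility is $\mathcal U=\sum_{i=0}^HC_i^\gamma$, where $C_i$ is the amount consumed at date $\tau+i$.

The informed investor knows the law of the coefficients. Let $\mathcal R_{\rm hid}(T_0)$ be the minimax loss over procedures with $\tau\le T_0$.

**Theorem 8.1.** *Under these assumptions there are constants $0<c\le C$ such that, for all large $T_0$,*

$$\frac c{\log^*T_0}\le\mathcal R_{\rm hid}(T_0)\le\frac C{\log^*T_0}.$$

*For procedures with $\tau=T_0$, the minimax loss is at least $c$ for all large $T_0$.*

*Proof.* Given the coefficients, the $Z_n$ are independent Gaussian variables with parameters in a fixed compact subset of $\mathbb R\times(0,\infty)$. Also $\mathcal U\le C\exp(\gamma\sum_{i=1}^H|Z_{\tau+i}|)$. So the first two conditional moments of $\mathcal U$, given the coefficients and the past, are bounded uniformly over all strategies.

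*Upper bound.* Let $J_n$ be the optimal expected utility at date $0$ when the law and the past returns $Z_{-n+1:0}$ are known. The sequence $J_n$ is nondecreasing and uniformly bounded. By stationarity, $J_n$ is the expected value of the informed investor who starts at date $n$.

We first approximate $J_n$ with finitely many strategies. Divide $[-n,n)$ into bins of length $n^{-4}$, and let the complement be one more bin. Using independent randomization, draw $\widetilde Z_i$ uniformly from the bin of $Z_i$. For the outer bin put $\widetilde Z_i=n$. Our Gaussian densities have uniformly bounded total variation as functions, and uniformly Gaussian tails. Conditioning on the coefficients, we see that the laws of $Z_{-n+1:H}$ and $\widetilde Z_{-n+1:H}$ are within total variation distance $Cn^{-3}$.

Take a strategy within $1/n$ of $J_n$ and make the following changes in turn. Each costs at most $C/n$.

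1. Replace $\mathcal U$ by $\mathcal U\wedge n$. The cost is bounded by the second moment.
2. Replace $Z$ by $\widetilde Z$, both in the controls and in the wealth. The cost is at most $Cn\cdot n^{-3}$.
3. Restore the true returns in the wealth. When the $H$ future returns lie in $[-n,n)$, each $C_i$ changes by a factor between $e^{-Hn^{-4}}$ and $e^{Hn^{-4}}$. The complementary event has probability at most $Ce^{-cn^2}$.
4. Fix a value of the auxiliary randomization that is at least as good as the average. The controls now depend only on the bins.
5. Round the controls to a grid of mesh $n^{-1/\gamma}$. The utility is $\gamma$-Hölder in the controls, with an integrable constant.

The resulting strategy assigns a future policy to each sequence of $n$ past bins. There are at most $(3n^5)^n$ such sequences. The policies lie in a finite set $\mathcal D$ that does not depend on the law, and $\log|\mathcal D|\le n^C$.

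Apply Lemma A.1 with these contexts, the gains $\mathcal U\wedge n$, and $m=\lceil e^{n^2/2}\rceil$. Divide the capital among the policies according to the resulting weights. By concavity, this is at least as good as choosing a policy at random. For large $n$ we obtain a strategy that does not depend on the law, uses at most $\lceil e^{n^2}\rceil$ past returns, and has expected utility at least $J_n-C/n$.

Let $n_0$ be a large constant and put $n_j=\lceil e^{n_{j-1}^2}\rceil$. Choose $\tau$ uniformly from $\{n_1,\dots,n_L\}$, independently of the market. At date $n_j$, use the strategy just constructed with $n=n_{j-1}$. The loss is at most

$$\frac1L\sum_{j=1}^L\Big(J_{n_j}-J_{n_{j-1}}+\frac C{n_{j-1}}\Big)\le\frac CL .$$

By Lemma A.5 we can take $L\ge\log^*T_0-C$ with $n_L\le T_0$.

*Lower bound.* In each period, let the coefficients be constant and equal to $(\mu_2,\sigma_1)$ or $(\mu_2,\sigma_2)$. Consider the one-period value

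$$\max_{0\le\varphi\le1}\mathbf E\big((1-\varphi)e^r+\varphi e^{Z}\big)^\gamma .$$

The maximizer is positive because $\mu_2>r$. By strict concavity, the value is strictly larger for $\sigma_1$ than for $\sigma_2$. Backward induction shows that the two constant futures have different continuation values. As in (7.1), they therefore have different optimal initial consumption. So there is $e_0>0$ such that the expected shortfalls of any strategy on these two futures add up to at least $e_0$. Shortfalls are measured here against an investor who knows the future coefficients.

Let $P$ make the hidden states i.i.d. and equally likely. Under $P$, the conditional shortfall at any stopping time is at least $v=2^{-H}e_0$.

Repeat Steps 1–3 of Section 6 with a hidden word $\xi$ drawn from $P$. The informed investor now estimates the phase from $Z_{1:n}$, by maximum likelihood among the windows that do not wrap around. Let $\beta<1$ be the Hellinger affinity of the two Gaussian laws. Given $\xi$, a wrong window that differs from the true one in $h$ places has at least the same likelihood with probability at most $\beta^h$.

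For two distinct windows, $h$ is binomial with parameters $n$ and $1/2$. This is true even if they overlap, because each comparison involves a new letter. The averaged error probability is therefore at most

$$n/m+m\big((1+\beta)/2\big)^n .$$

Thus (6.1) holds, where $\delta$ is the maximal loss of the procedure. This proves the assertion about a fixed date.

For $\tau\le T_0$, summing as in Step 4 gives

$$v\,\mathbf P(\tau\ge m_0)\le\delta\log^*T_0+2/m_0 .$$

Fix $m_0$ so large that $2/m_0\le v/4$. Choose $K_0$ with $\mathbf P(\max_{i\le m_0}|Z_i|>K_0)\le1/4$. For $t<m_0$, the density of $Z_{1:t}$ under $P$ on $[-K_0,K_0]^t$ is at most a constant times its density under either constant law. Under those two laws the informed investor knows the future coefficients. Adding the two losses gives $\mathbf P(\tau<m_0)\le1/4+C\delta$. Hence $v/2\le\delta(\log^*T_0+C)$. ∎

## 9. Examples

**Two trading periods.** Let $H=1$ in the market of Section 2, and fix $\mu$. Put

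$$h(y)=\big(A(y)+B(y)\big)^{1-\gamma},\qquad \Psi_y(s)=\big(B(y)+A(y)s^{q_*}\big)^{1-\gamma},$$

$$\Gamma_y(s,s')=\max_{0\le p\le1}\Big[p\Psi_y(s)+(1-p)\Psi_y(s')-\Psi_y\big(ps+(1-p)s'\big)\Big].$$

Then

$$V(\mu)=\max_{y',y''\in\mathcal Y}\ \min_{y\in\{y',y''\}}\Gamma_y\big(h(y'),h(y'')\big).$$

To see this, note that $\Psi_y$ is convex and that

$$g(y,q)=\sum_zq(z)\Psi_y(h(z))-\Psi_y\Big(\sum_zq(z)h(z)\Big).$$

For the inequality "$\ge$", take a stationary Markov chain on $\{y',y''\}$ that uses the maximizing $p$ in each state. For "$\le$", fix $P$ and let $y',y''$ minimize and maximize $h$ among the states of positive probability. Use the one-letter histories $y'$ and $y''$ in (4.1), and bound $\Psi_y$ by its chord.

**Prediction.** Take $\mathcal Y=\{0,1\}$, $H=1$, $\mathcal A=[0,1]$ and $u(a;y_0,y_1)=1-(a-y_1)^2$. Then $g=q(1)(1-q(1))$, so $V=1/4$, and (N) holds. Theorem 7.1 gives a sequential and uniform answer to Cover's question.

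**Corollary 9.1.** *Taking the supremum over all stationary binary processes,*

$$\inf_{\tau\le T_0,\ \widehat p}\ \sup_P\ \mathbf E\big(\widehat p-P(Y_{\tau+1}=1\mid Y_{0:\tau})\big)^2=\frac{1+o(1)}{4\log^*T_0}.$$

*Here $\tau$ is a stopping time and $\widehat p$ is a function of $Y_{0:\tau}$. Allowing randomization does not change the asymptotic value.*

## Appendix A. Auxiliary results

### A.1. Learning from one stationary path

We use the standard bound for exponential weights [5, Theorem 2.2]. Let $\mathcal D$ be a finite set of experts with gains in $[0,\bar u]$. Give each expert a weight proportional to the exponential of $\eta$ times its past total gain. On any sequence of $n$ rounds, the total weighted gain is at least that of the best expert minus $\eta^{-1}\log|\mathcal D|+\eta\bar u^2n/8$.

**Lemma A.1.** *Let $(\chi_t,U_t)_{t\in\mathbb Z}$ be stationary. Suppose that the context $\chi_t$ takes at most $\Gamma$ values and that $U_t\in[0,\bar u]^{\mathcal D}$. For each $m\ge1$ there is a probability vector $\widehat p$ on $\mathcal D$, not depending on the law, that is a function of $\chi_0$ and $(\chi_{-iH},U_{-iH})_{1\le i<m}$. For all maps $e$ and $w$ from the contexts to $\mathcal D$ and $[0,1]$ respectively,*

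$$\mathbf E\Big[w(\chi_0)\big(U_0(e(\chi_0))-\langle\widehat p,U_0\rangle\big)\Big]\le\bar u\sqrt{\frac{\Gamma\log|\mathcal D|}{2m}} .$$

*Proof.* Consider the rounds $0,H,\dots,(m-1)H$. Run a separate copy of exponential weights for each context, and let $p_i$ be the vector used in round $iH$. Multiply the bound for context $\chi$ by $w(\chi)$ and add over the contexts. This gives, on every path,

$$\sum_{i<m}w(\chi_{iH})\big(U_{iH}(e(\chi_{iH}))-\langle p_i,U_{iH}\rangle\big)\le\frac{\Gamma\log|\mathcal D|}\eta+\frac{\eta\bar u^2m}8 .$$

Take expectations and shift the $i$th term back by $iH$. Let $\widehat p$ be the average of the $m$ shifted vectors $p_i$. Dividing by $m$ and optimizing over $\eta$ gives the claim. ∎

**Lemma A.2.** *For all $n$ above a threshold that depends only on $\bar u,H,|\mathcal Y|$, there is an action $\widehat a_n$, a function of $Y_{-\lceil e^{n^2}\rceil:0}$ not depending on $P$, that satisfies (5.3).*

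*Proof.* There is a set $\mathcal D\subset\mathcal A$ with at most $(2n\bar u+1)^{|\mathcal Y|^{H+1}}$ elements that approximates every payoff vector $u(a;\cdot)$ uniformly within $1/(2n)$. Apply Lemma A.1 with

$$\chi_t=Y_{t-n:t},\qquad U_t(a)=u(a;Y_{t:t+H}),\qquad m=\lceil e^{n^2/2}\rceil .$$

For large $n$, its error is at most $1/(2n)$, and it uses at most $n+mH\le e^{n^2}$ past symbols. Let $e(\chi)\in\mathcal D$ approximate an optimal action given the context $\chi$. Put $\widehat a_n=\sum_a\widehat p(a)\,a$ and use the concavity of $u$. ∎

### A.2. The game against foresight

**Lemma A.3.** *(a) $\lim_Nv_N\le V$.*

*(b) For all $N$ and $\varepsilon>0$ there are integers $K,N'$, depending only on $N,\varepsilon,\bar u,H,|\mathcal Y|$, and nonrandomized rules $(\rho_i,a_i)$ with $\rho_i\le N$ that satisfy (5.1).*

*Proof.* (a) Put $v_\infty=\lim_Nv_N$. The inner minimum in (4.2) equals $\min_{\rho\le N}\mathbf E_P\,g(Y_\rho,q_\rho)$. It is continuous on the weakly compact set $\mathcal P$ and nonincreasing in $N$. So there is one law $P$ such that

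$$\mathbf E_P\,g(Y_\rho,q_\rho)\ge v_\infty\qquad\text{for every bounded stopping time }\rho. \tag{A.1}$$

Under this law put

$$G_t=g\big(Y_t,\ P(Y_{t+1:t+H}\in\cdot\mid Y_s,\ s\le t)\big),\qquad \underline G=\inf_{t\le0}G_t .$$

We have $\underline G\circ\Theta\le\underline G$, and the two sides have the same law. So $\underline G$ is almost surely invariant, and $G_t\ge\underline G$ for all $t$. Consequently, the minimum of $G_t$ over $m$ consecutive times tends to $\underline G$ in $L^1$ as $m\to\infty$, uniformly in the position of those times.

Put $\widehat G_t=g(Y_t,q_t)$. By stationarity and martingale convergence, $\mathbf E|\widehat G_t-G_t|\to0$ as $t\to\infty$. Let $\rho$ be the first $t\in[n+m,n+2m)$ with

$$\widehat G_t\le\varepsilon+\min_{n\le s<n+m}\widehat G_s,$$

and let $\rho=n+2m$ if there is no such $t$. Let $n\to\infty$ and then $m\to\infty$. The probability of the second case tends to zero, and (A.1) gives $v_\infty\le\mathbf E\underline G+\varepsilon$. As $\varepsilon$ is arbitrary, $v_\infty\le\mathbf E\underline G$.

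The event $\{\underline G\ge v_\infty\}$ thus has positive probability. It is invariant and depends only on $(Y_s)_{s\le0}$. Conditioning on it gives a stationary law $P'$ with the same conditional distributions given the infinite past. Under $P'$ we have $G_t\ge v_\infty$. Since $g$ is concave in $q$, Jensen's inequality gives the same bound after every finite history. Hence $V\ge v_\infty$.

(b) The shortfalls $\ell$ form a compact subset of $[0,\bar u]^{\mathcal Y^{N+H+1}}$. The marginals of stationary laws on $\mathcal Y^{N+H+1}$ form a compact convex set. By the minimax theorem, some convex combination $\bar\ell$ of shortfalls satisfies $\mathbf E_P\bar\ell\le v_N$ for all $P\in\mathcal P$. By Carathéodory's theorem it needs at most $|\mathcal Y|^{N+H+1}+1$ terms. Rounding their weights to multiples of $1/K$, and repeating rules as needed, we obtain

$$\frac1K\sum_{i=1}^K\mathbf E_P\,\ell_i\le v_N+\frac\varepsilon2\qquad\text{for all }P\in\mathcal P .$$

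Given a sequence $y$, apply this to the periodic extension of $y_{0:N'-1}$ with a uniform phase. For all but $N+H$ of the $N'$ phases, the first $N+H+1$ symbols agree with those of the corresponding shift of $y$. Taking $N'\ge2\bar u(N+H)/\varepsilon$ gives (5.1). ∎

### A.3. Markers and periodic words

Part (a) below is the marker construction of Krieger [12]; see also [13, Section 10.1]. We include the proof to record how far it looks along the sequence.

**Lemma A.4.** *Let $k>2M$.*

*(a) There is a set of markers with the three properties listed in Section 5.1.*

*(b) Under any stationary law, the probability that $t$ is periodic and its periodic continuation fails within $H$ steps is at most $H/(k-2M)$.*

*Proof.* (a) List the words of length $k$ that have no period at most $M$. Say that $t$ has type $i$ if $Y_{t-k+1:t}$ is the $i$th word in the list. Two times of the same type are more than $M$ apart, since otherwise that word would have a period at most $M$.

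At stage $i$, mark every time of type $i$ that has no previously marked time within distance $M$. The first two properties follow at once. There are at most $|\mathcal Y|^k$ stages, and each increases the range of dependence by at most $M$. So the range is at most $k+M|\mathcal Y|^k=d-2M$.

(b) Say that a *break* occurs at $t$ if $Y_{t-k:t-1}$ has a period $p\le M$ and $Y_t\ne Y_{t-p}$. Suppose that breaks occur at $t<t'\le t+k-2M$, with periods $p$ and $p'$. The window $Y_{t'-k:t'-1}$ contains $t$ and the $2M$ times before it. Using the periods $p'$, $p$ and $p'$ in turn, we get

$$Y_t=Y_{t-p'}=Y_{t-p'-p}=Y_{t-p},$$

which is a contradiction. So breaks are more than $k-2M$ apart. By stationarity, a break at a given time has probability at most $1/(k-2M)$. The first failure of a periodic continuation is a break, and the claim follows. ∎

### A.4. The iterated logarithm

**Lemma A.5.** *Let $s_j\ge1$. If $s_{j+1}\le\exp(s_j^3)$ for all $j$, then $\log^*s_j\le j+\log^*(6s_0^3)$. If $s_0\ge36$ and $s_{j+1}\ge\exp\sqrt{s_j}$ for all $j$, then $\log^*s_j\ge j+1$ and $s_{j+1}\ge2s_j$.*

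*Proof.* In the first case, $z_j=6s_j^3$ satisfies $z_{j+1}\le e^{z_j}$. In the second case, $z_j=\sqrt{s_j}/4\ge3/2$ satisfies $z_{j+1}\ge e^{2z_j}/4\ge e^{z_j}$. Now use $\log^*e^z=1+\log^*z$ for $z>0$. Finally, $e^{\sqrt s}\ge2s$ for $s\ge36$. ∎
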